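\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Coflow-Level Makespan Scheduling on Few Network Cores:\\ A Semidefinite Algorithm and Nearly Matching Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data centers operate several network cores in parallel, and coflow-level scheduling sends all flows of a coflow through one core. For the makespan on $m$ identical cores with $N$ ports, the known approximation ratios are either linear in $m$ or $O(\beta)$, where $\beta=\ln N/\ln\ln N$. This paper studies how the best ratio passes from the first bound to the second. For $m=N^{o(1)}$, we give a randomized algorithm with ratio $(1+o(1))\,m\beta/(m+\beta)$, which equals the integrality gap of its semidefinite relaxation. At $m=\beta$ this is asymptotically half of what any analysis against the usual load bound can give. Conversely, a ratio of $(1-o(1))m$ is $\mathcal{NP}$-hard for all $m\le(\ln N)^{1-\eps}$. Assuming $\mathcal{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, this bound extends to all $m=o(\beta/\ln\ln N)$, and for every polylogarithmic $m$ our upper and lower bounds differ by a factor $O(\ln\ln N/\ln\ln\ln N)$. Under the same assumption, for fixed $m$ and coflows that send at most one unit through each port, the best ratio lies between $m-O(\ln\ln N/\ln N)$ and $m-\Omega(1/\ln N)$.
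\end{abstract}

\section{Introduction}
A stage of a data-parallel application cannot start until a whole collection of flows has arrived. Chowdhury and Stoica~\cite{CS} called such a collection a coflow. When a data center has several network cores, a scheduler must also decide which core carries each flow. Chen and Chen~\cite{CC} studied the makespan on $m$ identical cores at two granularities. They obtained constant ratios at the flow level, where flows are placed individually. At the coflow level, where each coflow stays on one core, they obtained the ratio $2m$.

A ratio that is linear in $m$ promises no benefit from parallel cores, since putting every coflow on a single core is already an $m$-approximation. The coflow-level problem is a form of vector scheduling, so it also has an $O(\ln N/\ln\ln N)$-approximation~\cite{HS,IKKP}, where $N$ is the number of ports. Because a network has far fewer cores than ports, this second bound need not improve on the first. We therefore ask how many cores a network must have before an efficient algorithm can guarantee substantially more than the single-core schedule, and what it can guarantee from then on.

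\subsection{Our Contributions}
Throughout, $m\ge2$, asymptotics are for $N\to\infty$, and
\[
\lambda=\ln\ln N,\qquad \beta=\frac{\ln N}{\lambda},\qquad \rho=\frac{m\beta}{m+\beta}.
\]
We write (H) for the assumption $\mathcal{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.

\begin{itemize}
\item For $m=N^{o(1)}$, a semidefinite program gives a randomized $(1+o(1))\rho$-approximation, and its integrality gap is $(1\pm o(1))\rho$ (Theorem~\ref{thm:alg}). The usual load bound has gap at least $(1-o(1))\min\{m,\beta\}$, so the algorithm gains a constant factor whenever $m=\Theta(\beta)$.
\item The single-core schedule is asymptotically optimal for all $m\le(\ln N)^{1-\eps}$ unless $\mathcal{P}=\mathcal{NP}$, and for all $m=o(\beta/\lambda)$ under (H) (Theorem~\ref{thm:hard}). Theorem~\ref{thm:alg} beats it by a constant factor at $m=\Theta(\beta)$. This locates the transition to within a factor of $\ln\ln N$.
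\item For fixed $m$ and port loads in $\{0,1\}$, we determine under (H) how far below $m$ the best ratio lies, up to a factor $O(\ln\ln N)$ (Theorem~\ref{thm:fixed}).
\end{itemize}

Table~\ref{tab:results} collects the bounds. We do not prove that $\rho$ is the exact hardness threshold when $m$ is close to $\beta$. In that range a factor $O(\lambda/\ln\lambda)$ remains. All reductions are deterministic, so they also apply to randomized algorithms under the randomized versions of the assumptions.

\begin{table}[h]
\caption{Bounds on the best ratio. Here $\eps>0$ and $C$ are constants.}
\label{tab:results}
\centering
\renewcommand\arraystretch{1.3}
\begin{tabular}{||l|c|c|c||}
\hline
\textbf{Cores} & \textbf{Upper bound} & \textbf{Lower bound} & \textbf{Assumption}\\ \hline
fixed $m$, loads in $\{0,1\}$ & $m-\Omega(1/\ln N)$ & $m-O(\lambda/\ln N)$ & (H)\\ \hline
$m\le(\ln N)^{1-\eps}$ & $m$ & $(1-o(1))m$ & $\mathcal{P}\ne\mathcal{NP}$\\ \hline
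$m=o(\beta/\lambda)$ & $m$ & $(1-o(1))m$ & (H)\\ \hline
$m\le(\ln N)^C$ & $(1+o(1))\rho$ & $\Omega(\rho\ln\lambda/\lambda)$ & (H)\\ \hline
$\beta^{1+\eps}\le m\le(\ln N)^C$ & $(1+o(1))\beta$ & $\Omega(\beta)$ & (H)\\ \hline
\end{tabular}
\end{table}

\subsection{Organization}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} gives the model and the published results that we use. Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:hard} proves hardness for a growing number of cores, and Section~\ref{sec:fixed} treats a fixed number of cores. Section~\ref{sec:conc} concludes. The appendix covers heterogeneous cores.

\section{Related Work}\label{sec:related}
Huang \textit{et al.}~\cite{Weaver} studied coflows in heterogeneous parallel networks. At the coflow level, Chen obtained $4m$ for the weighted completion time on identical cores without release times~\cite{Chen1}, and $O(m(\log m/\log\log m)^2)$ for the makespan on heterogeneous cores~\cite{Chen2}. The flow-level makespan problem on identical cores is equivalent to unsplittable routing in Clos networks, for which Ferreira \textit{et al.}~\cite{Ferreira} gave a $9/5$-approximation and hardness below $3/2$.

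Chekuri and Khanna~\cite{CK} introduced vector scheduling in $d$ dimensions and ruled out constant ratios. Harris and Srinivasan~\cite{HS} and Im \textit{et al.}~\cite{IKKP} achieved $O(\log d/\log\log d)$. Sandeep~\cite{Sandeep} proved hardness $(\log d)^{1-\eps}$ unless $\mathcal{NP}$ has randomized quasi-polynomial algorithms, with no restriction on the number of machines. Through balanced hypergraph coloring, he also proved $\mathcal{NP}$-hardness $(\log\log d)^C$ for every $C$, and hardness $(\log d)^\gamma$ for some $\gamma>0$ under (H). For fixed $m$, the rainbow coloring theorem of Guruswami and Lee~\cite{GL} implies hardness $m-\eps$; see also Austrin \textit{et al.}~\cite{AGH} for two colors. Theorem~\ref{thm:hard} improves each of these bounds on the ratio while controlling the number of machines.

Several of our tools are borrowed. The rounding rule is that of Frieze and Jerrum~\cite{FJ}. Bhattiprolu \textit{et al.}~\cite{BGL} used semidefinite programming to color hypergraphs that have balanced colorings. Decoding short lists by Bessel's inequality is standard in reductions from Label Cover. Austrin, Bhangale and Potukuchi~\cite{ABP} used a Borsuk--Ulam theorem to find monochromatic tuples that are almost rainbow, and Sandeep applied their lemma to vector scheduling. Lemma~\ref{lem:necklace} is a version of that idea on a domain of polynomial size, proved with the step functions of Alon's necklace theorem~\cite{Alon}.

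\section{Notation and Preliminaries}\label{sec:prelim}
Each of the $m$ cores is an $N\times N$ non-blocking switch with unit port capacities. Coflow $k\in\{1,\dots,K\}$ is a nonnegative integer demand matrix. For each of the $2N$ input and output ports $p$, let $L_{p,k}$ be the amount of data that coflow $k$ sends through $p$. Transmissions may be preempted. By K\H{o}nig's edge coloring theorem, a core can finish in time equal to its largest port load, and it cannot finish sooner. An assignment of coflow sets $\mathcal{A}_1,\dots,\mathcal{A}_m$ to the cores therefore has makespan
\[
T=\max_{h,p}\sum_{k\in\mathcal{A}_h}L_{p,k}.
\]
The optimum $T^*$ is at least the \emph{load bound} $\max\{\max_{p,k}L_{p,k},\ \frac1m\max_p\sum_kL_{p,k}\}$. Hence every assignment has $T\le mT^*$.

All our lower bound instances have diagonal demand matrices. We describe them by listing the coflows that use each port. A coflow listed $x$ times at port $i$ has a flow of size $x$ from input $i$ to output $i$. Idle ports are added to reach exactly $N$.

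\begin{fact}[Gaussian Brascamp--Lieb inequality; {\cite[Theorem 1]{CDP}}]\label{fact:BL}
Let $Y_1,\dots,Y_K$ be jointly Gaussian, each standard in $\mathbb{R}^m$, with $\operatorname{Cov}(Y_k,Y_l)=\Gamma_{kl}I$. If $c_k>0$ and $\Gamma\preceq\operatorname{diag}(1/c_k)$, then $\E\prod_kf_k(Y_k)^{c_k}\le\prod_k(\E f_k(Y_k))^{c_k}$ for all nonnegative measurable $f_k$.
\end{fact}

\begin{fact}[Gaussian concentration; {\cite[Theorem 5.6]{BLM}}]\label{fact:conc}
If $F$ is $\zeta$-Lipschitz and $g$ is standard Gaussian, then $\Pr[F(g)\ge\E F+x]\le e^{-x^2/(2\zeta^2)}$ for $x\ge0$.
\end{fact}

A \emph{Label Cover} instance is a bipartite graph $(U,V,E)$ in which every $u\in U$ has degree $D$ and every vertex has a set of at most $R$ labels. Each edge $e=(u,v)$ carries a map $\pi_e$ from the labels of $u$ to those of $v$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(u))=\ell(v)$. The value is the largest fraction of edges that a labeling satisfies.

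\begin{fact}\label{fact:LC}
Let $0<\sigma<1/2$. A 3SAT formula of size $n$ can be reduced to a Label Cover instance that has value $1$ if the formula is satisfiable and value at most $\sigma$ otherwise. The reduction is deterministic, runs in time polynomial in the output size, has $D\le\sigma^{-O(1)}$, and can meet either of the following bounds.
\begin{enumerate}
\item[(a)] There are $n^{O(\log(1/\sigma))}$ edges, and $R\le\sigma^{-O(1)}$.
\item[(b)] For any fixed $\gamma>0$, there are $(n/\sigma)^{O(1)}$ edges, and $\ln R=O(\sigma^{-\gamma})$.
\end{enumerate}
\end{fact}
Part (a) is the PCP theorem with parallel repetition~\cite{Raz}. Part (b) is the theorem of Moshkovitz and Raz~\cite{MR}, repeated a constant number of times using~\cite[Corollary 1.3]{DS}. For the degree bounds see~\cite[Theorems 2.7 and 2.8]{Sandeep}.

\begin{fact}[\cite{BSS}; see also~\cite{Mat}]\label{fact:BU}
Let $q$ be prime, and let $\mathcal{E}$ be the join of $d+1$ copies of $\Z_q$, with $\Z_q$ acting by addition on all copies. If $d\ge m(q-1)$, then every continuous map $\mathcal{E}\to\mathbb{R}^m$ is constant on some orbit.
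\end{fact}

\section{Approximation Algorithm for Coflow-level Scheduling}\label{sec:alg}
\subsection{Algorithm}
The variable $X_{kl}$ below indicates that coflows $k$ and $l$ share a core, and $J$ is the all-ones matrix.
\begin{equation}\label{sdp}
\begin{aligned}
\text{minimize } S\quad\text{subject to}\quad
&\textstyle\sum_lL_{p,l}X_{kl}\le S &&\text{for all } p,k,\\
&X_{kk}=1,\quad X_{kl}\ge0 &&\text{for all } k,l,\\
&mX-J\succeq0.
\end{aligned}
\end{equation}
For an actual assignment, the first sum is the load of port $p$ on the core of $k$. Moreover $z^\top Xz=\sum_h(\sum_{k\in\mathcal{A}_h}z_k)^2\ge(\sum_kz_k)^2/m$. The optimum $S^*$ of \eqref{sdp} is therefore at most $T^*$. As usual, we treat the polynomial-time numerical steps as exact.

\begin{algorithm}[h]
\caption{coflow-semidefinite-scheduling (CSS)}\label{alg}
\begin{algorithmic}[1]
\State compute an optimal solution $(X,S^*)$ of \eqref{sdp}
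\State compute unit vectors $v_k$ with $\langle v_k,v_l\rangle=(mX_{kl}-1)/(m-1)$
\State draw independent standard Gaussian vectors $g_1,\dots,g_m$
\For{each coflow $k$}
\State assign $k$ to the core $h$ that maximizes $\langle g_h,v_k\rangle$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
Fix a port $p$ and consider only the coflows that use it. Put $a_k=L_{p,k}/S^*$ and $\kappa=1-1/m$. The \emph{weight} of a set of coflows is the sum of its $a_k$. The gain over independent random assignment comes from the negative term in the following lemma.

\begin{lemma}\label{lem:norm}
For all real $z_k$,
\[
\kappa\Big\|\sum_kz_ka_kv_k\Big\|^2\le\sum_ka_kz_k^2-\frac1m\Big(\sum_ka_kz_k\Big)^2 .
\]
In particular, $\sum_ka_k\le m$.
\end{lemma}
\begin{proof}
We have $\kappa\langle v_k,v_l\rangle=X_{kl}-1/m$. Since $X$ is symmetric and nonnegative,
\[
\sum_{k,l}a_ka_lX_{kl}z_kz_l\le\sum_{k,l}a_ka_lX_{kl}\frac{z_k^2+z_l^2}{2}=\sum_ka_kz_k^2\sum_la_lX_{kl}\le\sum_ka_kz_k^2 .
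\]
This proves the inequality. Taking all $z_k=1$ gives the last claim.
\end{proof}

Let $Y_k=(\langle g_h,v_k\rangle)_{h\le m}$, which is standard Gaussian in $\mathbb{R}^m$.

\begin{lemma}\label{lem:chernoff}
Let $E_k$ be an event determined by $Y_k$, with $\Pr[E_k]\le\alpha$. For $B\ge m\alpha$,
\[
\Pr\Big[\sum_ka_k\mathbf{1}_{E_k}\ge B\Big]\le(em\alpha/B)^{\kappa B}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:norm}, the Gram matrix of the $v_k$ is at most $\operatorname{diag}(1/(\kappa a_k))$. Apply Fact~\ref{fact:BL} with $c_k=\kappa a_k$ and $f_k=\exp(x\mathbf{1}_{E_k})$, where $x\ge0$. This gives
\[
\E\exp\Big(x\kappa\sum_ka_k\mathbf{1}_{E_k}\Big)\le\exp\big(\kappa m\alpha(e^x-1)\big).
\]
Markov's inequality with $e^x=B/(m\alpha)$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $m=N^{o(1)}$ and fix $0<\eps<1/3$. With probability $1-o(1)$, CSS returns a schedule with $T\le(1+5\eps)\rho S^*$.
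\end{lemma}
\begin{proof}
We measure loads in units of $S^*$ and distinguish three cases.

If $m\le\eps\beta$, every load is at most $m\le(1+\eps)\rho$ by Lemma~\ref{lem:norm}.

If $m\ge\beta/\eps$, then $\kappa=1-o(1)$. Each coflow goes to a given core with probability $1/m$. Lemma~\ref{lem:chernoff} with $B=(1+\eps)\beta\le(1+\eps)^2\rho$ shows that a given port of that core has load at least $B$ with probability at most $N^{-1-\eps+o(1)}$. A union bound over the $2Nm$ pairs of a port and a core finishes this case.

Now let $\eps\beta<m<\beta/\eps$. Then $\ln m=(1-o(1))\lambda$ and $\ln N=O(m\ln m)$. Set
\[
y=\sqrt{2(1-\eps)\ln m},
\]
and call coflow $k$ \emph{low} if every coordinate of $Y_k$ is below $y$. A standard normal variable exceeds $y$ with probability $m^{-1+\eps-o(1)}$. For large $N$, a coflow is thus low with probability at most $\exp(-m^{\eps/2})$. By Lemma~\ref{lem:chernoff}, the low coflows at port $p$ have weight at least $\eps^2m$ with probability at most
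\begin{equation}\label{eq:low}
\exp\big(-\Omega(m^{1+\eps/2})\big)\le N^{-2}.
\end{equation}

Any other coflow assigned to core $h$ has $\langle g_h,v_k\rangle\ge y$. Define $B<m$ by
\[
\frac{B}{1-B/m}=(1+3\eps)\beta .
\]
Then $B=\Theta(m)$ and $B\le(1+3\eps)\rho$. We bound the probability that the coflows with $\langle g_h,v_k\rangle\ge y$ have weight at least $B$. We may assume $\sum_ka_k\ge B$, and we define
\[
F(g)=\max\Big\{\Big\langle g,\sum_kz_ka_kv_k\Big\rangle:\ 0\le z_k\le1,\ \sum_kz_ka_k=B\Big\}.
\]
The event in question implies $F(g_h)\ge By$. We have $\E F\le\sum_ka_k\E|\langle g,v_k\rangle|\le m=o(By)$. By Lemma~\ref{lem:norm}, $F$ is $\zeta$-Lipschitz with $\zeta^2=B(1-B/m)/\kappa$. Fact~\ref{fact:conc} bounds the probability by
\begin{equation}\label{eq:high}
\exp\Big(-(1-o(1))\frac{B}{1-B/m}\cdot\frac{y^2}{2}\Big)=N^{-(1+3\eps)(1-\eps)+o(1)}\le N^{-1-\eps}.
\end{equation}
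By \eqref{eq:low}, \eqref{eq:high} and a union bound, all loads are at most $B+\eps^2m$ with probability $1-o(1)$. Since $\rho\ge\eps m/2$, this is at most $(1+5\eps)\rho$.
\end{proof}

\begin{lemma}\label{lem:gap}
For all $m\ge2$ and large $N$, there is an instance with $T^*\ge(1-o(1))\rho S^*$. Its optimum is also at least $(1-o(1))\min\{m,\beta\}$ times its load bound.
\end{lemma}
\begin{proof}
Let $r=\lfloor\ln N/\ln(7\beta\ln\beta)\rfloor=(1+o(1))\beta$ and $w=\max\{1,\lfloor m/(\beta\ln\beta)\rfloor\}$. Take $G=\lceil mr/w\rceil$ groups of $w$ coflows. For each choice of $r$ groups, create a port used once by each of their coflows. Since $w\ge m/(2\beta\ln\beta)$, the number of ports is $\binom Gr\le(eG/r)^r\le(7\beta\ln\beta)^r\le N$.

Every assignment puts at least $r$ coflows on some core, and any $r$ coflows share a port. Hence $T^*\ge r$. The matrix $X=I+(J-I)/m$ is feasible for \eqref{sdp} with $S=1+rw/m\le1+r/m+o(1)$. The load bound is at most $\max\{1,r/m\}$. Both claims follow.
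\end{proof}

Lemmas~\ref{lem:upper} and~\ref{lem:gap} give the first theorem, since CSS does not depend on $\eps$.

\begin{theorem}\label{thm:alg}
For $2\le m=N^{o(1)}$, CSS has approximation ratio $(1+o(1))\,m\beta/(m+\beta)$ with probability $1-o(1)$. The integrality gap of \eqref{sdp} is $(1\pm o(1))\,m\beta/(m+\beta)$.
\end{theorem}

\section{Hardness for a Growing Number of Cores}\label{sec:hard}
\subsection{Reduction}
A coflow will be a hash function of one label, and its intended core will be the hash value. We create a port for every short sequence of coflows that all locally consistent labelings spread evenly over the cores. Each coflow in such a sequence has a short description, which keeps the number of ports small.

Take a Label Cover instance, an integer $Q$ and a prime $P\ge\max\{R,Q\}$. Regard the labels of each $v\in V$ as distinct elements of $\Z_P$. Let $\Psi$ be the indexed family of the $P^2$ functions
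\[
\psi(b)=((x_1b+x_0)\bmod P)\bmod Q,\qquad x_0,x_1\in\Z_P .
\]
For uniform $\psi\in\Psi$, the values $\psi(b)$ are pairwise independent. The probability $w_j=\Pr[\psi(b)=j]$ does not depend on $b$, and $w_j\le1/Q+1/P$.

In this section $Q=m$. The reduction has parameters $0<\theta<1/3$ and integers $r,t$. We take $P$ to be the least prime that is at least $\max\{R,m/\theta\}$.
\begin{itemize}
\item The coflows are the pairs $(v,\psi)\in V\times\Psi$.
\item For $u\in U$, consider a sequence $(e_1,\psi_1),\dots,(e_r,\psi_r)$ with $e_i=(u,v_i)$. It is \emph{balanced} if, for every label $a$ of $u$, no value occurs more than $t$ times among the numbers $\psi_i(\pi_{e_i}(a))$.
\item Each balanced sequence gives a port used by $(v_1,\psi_1),\dots,(v_r,\psi_r)$.
\end{itemize}
There are at most $|U|(DP^2)^r$ ports, and they can be found by enumeration.

\subsection{Analysis}
The first lemma holds for every $Q$, and we use it again in Section~\ref{sec:fixed}. For $u\in U$, let $\Pr_u$ refer to a uniform edge $e=(u,v)$ at $u$ and an independent uniform $\psi\in\Psi$.

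\begin{lemma}\label{lem:good}
Let $\eta>0$, and suppose that the Label Cover instance has value at most $\eta^3/M$. For each $v\in V$, let $A_{v,1},\dots,A_{v,M}$ be arbitrary subsets of $\Psi$. Then there is a vertex $u\in U$ such that, for every label $a$ of $u$ and all $i,j$,
\[
\Pr\nolimits_u[\psi\in A_{v,i}\text{ and }\psi(\pi_e(a))=j]\le w_j\Pr\nolimits_u[\psi\in A_{v,i}]+2\eta .
\]
\end{lemma}
\begin{proof}
Put $\Delta(v,i,j,b)=\E_\psi\big[\mathbf{1}_{A_{v,i}}(\psi)(\mathbf{1}_{\psi(b)=j}-w_j)\big]$. For fixed $j$, the functions $\mathbf{1}_{\psi(b)=j}-w_j$ are orthogonal for different $b$ and have squared norm at most $w_j$. Bessel's inequality gives $\sum_b\Delta(v,i,j,b)^2\le w_j$. Summing over $i$ and $j$ shows that the list
\[
\mathcal{L}_v=\{b:\ \Delta(v,i,j,b)>\eta\text{ for some }i,j\}
\]
has at most $M/\eta^2$ elements.

Suppose that every $u$ had a label $a$ with $\pi_e(a)\in\mathcal{L}_v$ on more than an $\eta$ fraction of its edges. Give $u$ that label, and give each $v$ a uniform element of $\mathcal{L}_v$, or any label if the list is empty. In expectation this satisfies more than an $\eta^3/M$ fraction of the edges, a contradiction.

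Hence some $u$ has no such label. Since $\Delta\le1$, the average of $\Delta(v,i,j,\pi_e(a))$ over the edges at $u$ is at most $2\eta$ for all $a,i,j$. This is the claimed inequality.
\end{proof}

\begin{lemma}\label{lem:reduction}
Suppose that
\begin{equation}\label{eq:bin}
Rm\cdot\Pr\big[\operatorname{Bin}(r,(1+3\theta)/m)>t\big]<1 .
\end{equation}
If the Label Cover instance has value $1$, then $T^*\le t$. If it has value at most $\theta^3/m^7$, then $T^*\ge r$.
\end{lemma}
\begin{proof}
If $\ell$ satisfies every edge, assign $(v,\psi)$ to core $\psi(\ell(v))$. Balance for the label $a=\ell(u)$ bounds every load by $t$.

For the second claim, take any assignment. Let $A_{v,h}$ be the set of $\psi$ for which $(v,\psi)$ is on core $h$. Apply Lemma~\ref{lem:good} with $M=m$ and $\eta=\theta/m^2$ to obtain $u$. Choose a core $h$ with $\Pr_u[\psi\in A_{v,h}]\ge1/m$. For all $a$ and $j$,
\[
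\Pr\nolimits_u[\psi(\pi_e(a))=j\mid\psi\in A_{v,h}]\le w_j+2\eta m\le\frac{1+3\theta}{m}.
\]
Draw $r$ independent pairs $(e,\psi)$ from this conditional distribution. By \eqref{eq:bin} and a union bound over $a$ and $j$, the sequence is balanced with positive probability. It then defines a port, and all $r$ units at that port are on core $h$.
\end{proof}

It remains to choose $r$ and $t$. Let $\mu=(1+3\theta)r/m$ and $\Lambda\ge\ln(2Rm)$. Either of the following values of $t$ satisfies \eqref{eq:bin}:
\begin{equation}\label{eq:t}
t_1=\big\lceil\mu+\sqrt{2\mu\Lambda}+\Lambda\big\rceil,\qquad
t_2=\Big\lceil10\mu+\frac{10\Lambda}{\ln(2+\Lambda/\mu)}\Big\rceil .
\end{equation}
For $t_1$, Bernstein's inequality bounds the tail by $e^{-\Lambda}$. For $t_2$, we have $t_2/(e\mu)\ge\sqrt{2+\Lambda/\mu}$, so the tail is at most $(e\mu/t_2)^{t_2}\le e^{-\Lambda}$.

\begin{theorem}\label{thm:hard}
Consider instances with $N$ ports and $m=m(N)\ge2$ cores, where $m(N)$ is computable in time polynomial in $N$. Fix $0<\eps<1$ and $C\ge1$.
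\begin{enumerate}
\item[(a)] If $m\le(\ln N)^{1-\eps}$, it is $\mathcal{NP}$-hard to approximate the coflow-level makespan within $\big(1-O((\ln N)^{-\eps/4})\big)m$.
\item[(b)] If $m=o(\beta/\lambda)$, then under \textup{(H)} no polynomial-time algorithm has ratio $\big(1-O(\sqrt{m\lambda/\beta})\big)m$.
\item[(c)] If $m\le(\ln N)^C$, then under \textup{(H)} every polynomial-time algorithm has ratio
\[
\Omega\Big(\min\Big\{m,\ \frac{\beta}{\lambda}\ln\Big(2+\frac{m\lambda}{\beta}\Big)\Big\}\Big)
\]
for infinitely many $N$.
\end{enumerate}
Each statement holds for suitable implied constants, which depend only on $\eps$ and $C$.
\end{theorem}
\begin{proof}
Start from a formula of size $n$. In each part we choose $N$ and put $\theta=1/\ln N$. We arrange that the Label Cover instance has at most $\sqrt N$ edges and that $(DP^2)^r\le\sqrt N$. The scheduling instance then has at most $N$ ports and is built in time polynomial in $N$. By Lemma~\ref{lem:reduction}, any ratio below $r/t$ decides the formula.

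For (a), let $N=n^{c}$ for a large constant integer $c$. Use Fact~\ref{fact:LC}(b) with $\sigma=(\ln N)^{-10}\le\theta^3/m^7$ and $\gamma=\eps/40$. Then $\ln(DP^2)$ and $\Lambda=\ln(2Rm)$ are $O((\ln N)^{\eps/4})$. We can take $r=\Theta((\ln N)^{1-\eps/4})$, which gives $\mu=\Omega((\ln N)^{3\eps/4})$. Therefore $t_1=(1+O((\ln N)^{-\eps/4}))\,r/m$.

For (b) and (c), let $N=\lceil\exp(c\ln n\ln\ln n)\rceil$ for a large constant $c$. Use Fact~\ref{fact:LC}(a) with $\sigma=(\ln N)^{-3-7C}$. There are $\exp(O(\lambda\ln n))\le\sqrt N$ edges, and $R$, $D$ and $P$ are polynomial in $\ln N$. We can take $r=\Theta(\beta)$ and $\Lambda=\Theta(\lambda)$, so that $\Lambda/\mu=\Theta(m\lambda/\beta)$. The choice $t=t_1$ gives (b), and $t=t_2$ gives (c). The ceiling in $t_2$ costs only a constant factor, because $\ln(2+\Lambda/\mu)=O(\lambda)$.
\end{proof}

The bound in (c) is always $\Omega(\min\{m,\beta\}\ln\lambda/\lambda)$, and it is $\Omega(\beta)$ when $m\ge\beta^{1+\eps}$. This gives the last two rows of Table~\ref{tab:results}.

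\section{A Fixed Number of Cores}\label{sec:fixed}
In this section $m$ is fixed, and implied constants may depend on it. An instance has \emph{unit loads} if every $L_{p,k}$ is $0$ or $1$. Theorem~\ref{thm:hard}(b) leaves room for a ratio of about $m-1/\sqrt{\ln N}$. The square root comes from sampling coflows independently. We remove it by sampling groups of $m$ coflows that are exactly balanced under almost every label.

\subsection{Algorithm}
The second case of the following proof uses the known fact that a hypergraph with a perfectly balanced coloring can be $2$-colored efficiently; see~\cite{AGH,GL}.

\begin{lemma}\label{lem:unit}
Unit-load instances have a deterministic polynomial-time $(m-\Omega(1/\ln N))$-approximation.
\end{lemma}
\begin{proof}
Let $W=\max_p\sum_kL_{p,k}$, so that $T^*\ge W/m$. If $W\ge16\ln(4N)$, assign the coflows uniformly at random to two cores. By Hoeffding's inequality, some load exceeds $3W/4$ with probability at most $4Ne^{-W/8}<1$. The method of conditional expectations gives a schedule with ratio $3m/4\le m-1/2$.

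Otherwise, consider the equations $\sum_kL_{p,k}x_k=0$, one for each port with total load $W$. Gaussian elimination decides whether they have a real solution with no zero coordinate, and finds one if so. In that case, split the coflows between two cores by the sign of $x_k$. Every load is at most $W-1$, and the ratio is at most $m-m/W$.

If there is no such solution, then $T^*>W/m$. Indeed, a schedule of makespan $W/m$ would give the solution $x_k=\mathbf{1}_{k\in\mathcal{A}_1}-1/m$. Thus $mT^*\ge W+1$, and a single core has ratio at most $m-m/(W+1)$.
\end{proof}

\subsection{Hardness}
Factor $m=q_1\cdots q_\nu$ into primes, and identify the cores with $\Z_{q_1}\times\dots\times\Z_{q_\nu}$. For a prime $q$, let $\Phi_q$ be the set of functions $\{0,\dots,Q-1\}\to\Z_q$ that change value at most $m(q-1)$ times. An element of $\Phi=\Phi_{q_1}\times\dots\times\Phi_{q_\nu}$ maps $\{0,\dots,Q-1\}$ to the cores. Note that $|\Phi|=Q^{O(1)}$.

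\begin{lemma}\label{lem:necklace}
Let $Q>m^2$. Every coloring of $\Phi$ with $m$ colors has $m$ functions of the same color whose values are pairwise distinct at all but at most $m^2$ arguments.
\end{lemma}
\begin{proof}
First consider an $m$-coloring of $\Phi_q$, and let $d=m(q-1)$. A point $x$ of the join $\mathcal{E}$ in Fact~\ref{fact:BU} consists of $d+1$ lengths with sum $1$, together with a value in $\Z_q$ for each positive length. Laying out the lengths in order turns $x$ into a step function on $[0,1)$. For $\omega\in[0,1)$, the function $\phi_{x,\omega}(j)=x((j+\omega)/Q)$ lies in $\Phi_q$.

Let $F_c(x)$ be the probability, for uniform $\omega$, that $\phi_{x,\omega}$ has color $c$. This is continuous in $x$, because $|F_c(x)-F_c(x')|$ is at most $Q$ times the measure of the set where the two step functions differ. By Fact~\ref{fact:BU}, some $x$ satisfies $F_c(x+i)=F_c(x)$ for all colors $c$ and all $i\in\Z_q$.

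Choose $c$ with $F_c(x)>0$, and for each $i$ choose $\omega_i$ such that $\phi_{x+i,\omega_i}$ has color $c$. These $q$ functions take distinct values at $j$ whenever $x$ is constant on $[j/Q,(j+1)/Q)$. This fails for at most $m(q-1)$ arguments $j$.

We now show by induction on $i$ that an $m$-coloring of $\Phi_{q_1}\times\dots\times\Phi_{q_i}$ has $m_i=q_1\cdots q_i$ functions of one color with at most $m(m_i-1)$ exceptional arguments. For each choice of the first $i-1$ coordinates, apply the prime case to the last coordinate, and give this prefix the resulting color. By induction, choose $m_{i-1}$ prefixes of one color, and extend each by its $q_i$ functions. The number of exceptional arguments is at most
\[
m(m_{i-1}-1)+m_{i-1}\,m(q_i-1)=m(m_i-1).\qedhere
\]
\end{proof}

For an integer $s\ge3m^3$, let $Q=s^3$ and $\tau=\lceil\ln(4R)/\ln s\rceil$. Let $P$ be the least prime that is at least $\max\{R,Q\}$. The coflows are now the triples $(v,\psi,\phi)\in V\times\Psi\times\Phi$. For $u\in U$, consider a sequence of $sm$ triples $(e_i,\psi_i,\phi_i)$ with $e_i=(u,v_i)$. It gives a port, used by the coflows $(v_i,\psi_i,\phi_i)$, if two conditions hold:
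\begin{itemize}
\item these $sm$ coflows are distinct;
\item for every label $a$ of $u$, no core occurs more than $s+\tau m$ times among the values $\phi_i(\psi_i(\pi_{e_i}(a)))$.
\end{itemize}
The instance has unit loads and at most $|U|(DP^2|\Phi|)^{sm}$ ports.

\begin{lemma}\label{lem:fixed}
If the Label Cover instance has value $1$, then $T^*\le s+\tau m$. If it has value at most $Q^{-7}$, then $T^*\ge sm$.
\end{lemma}
\begin{proof}
For the first claim, take a satisfying labeling $\ell$ and assign $(v,\psi,\phi)$ to core $\phi(\psi(\ell(v)))$.

For the second claim, take any assignment. For each pair $(v,\psi)$, color $\phi$ by the core of $(v,\psi,\phi)$. Lemma~\ref{lem:necklace} gives a \emph{group} of $m$ distinct coflows on one core $h(v,\psi)$, with a set $Z(v,\psi)$ of at most $m^2$ exceptional arguments.

Apply Lemma~\ref{lem:good} to the $Q$ sets $A_{v,j}=\{\psi:j\in Z(v,\psi)\}$, with $\eta=Q^{-2}$. Since $w_j\le2/Q$, the resulting vertex $u$ satisfies, for every label $a$,
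\[
\Pr\nolimits_u[\psi(\pi_e(a))\in Z(v,\psi)]\le\sum_j\Big(\frac2Q\Pr\nolimits_u[j\in Z(v,\psi)]+2\eta\Big)\le\frac{3m^2}{Q}.
\]
Choose a core $h$ with $\Pr_u[h(v,\psi)=h]\ge1/m$. Draw $s$ independent pairs $(e,\psi)$ conditioned on this event. Call a pair \emph{exceptional for $a$} if $\psi(\pi_e(a))\in Z(v,\psi)$.

For a fixed label $a$, at least $\tau$ pairs are exceptional with probability at most $(3m^3s/Q)^\tau\le s^{-\tau}\le1/(4R)$. Two pairs share the same $\psi$ with probability at most $s^2m/P^2<1/2$. Hence there is a sample in which neither event occurs for any label.

The $s$ groups of this sample contain $sm$ distinct coflows, all on core $h$. Under a label $a$, a group that is not exceptional produces every core exactly once. An exceptional group produces any core at most $m$ times. The groups therefore define a port, whose load on core $h$ is $sm$.
\end{proof}

\begin{theorem}\label{thm:fixed}
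Fix $m\ge2$ and consider unit-load instances. A ratio of $m-\Omega(1/\ln N)$ is achievable in deterministic polynomial time. Under \textup{(H)}, the ratio $m-c\ln\ln N/\ln N$ is not achievable for some constant $c=c(m)$. For every fixed $0<\eps<1$, achieving $m-(\ln N)^{-1+\eps}$ is $\mathcal{NP}$-hard.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:unit}. The gap in Lemma~\ref{lem:fixed} is $sm/(s+\tau m)\ge m-\tau m^2/s$. We take $\sigma=s^{-21}$ and choose $N$ as in the proof of Theorem~\ref{thm:hard}.

With Fact~\ref{fact:LC}(a), the numbers $R$, $D$, $P$ and $|\Phi|$ are $s^{O(1)}$. Thus $\tau=O(1)$, and there are $|U|s^{O(s)}$ ports. This permits $s=\Theta(\beta)$, so the gap is $m-O(1/\beta)$.

With Fact~\ref{fact:LC}(b), take $s=\lfloor(\ln N)^{1-\eps/3}\rfloor$ and $\gamma=\eps/84$. Then $\tau$ and $\ln(DP^2|\Phi|)$ are $O((\ln N)^{\eps/4})$. There are $|U|N^{o(1)}\le N$ ports, and $\tau m^2/s=o((\ln N)^{-1+\eps})$.
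\end{proof}

\section{Conclusion}\label{sec:conc}
The linear dependence on $m$ in coflow-level makespan scheduling is inherent over a wide range. Under (H), no efficient algorithm asymptotically beats the single-core schedule while $m=o(\ln N/(\ln\ln N)^2)$. At $m=\Theta(\ln N/\ln\ln N)$, semidefinite programming beats it by a constant factor.

Two questions remain. The first is whether $m\beta/(m+\beta)$ is the exact threshold for $m=\Theta(\beta)$, where our reduction loses a factor through the union bound over labels in \eqref{eq:bin}. The second is whether $m-\Omega(1/\ln N)$ is achievable for fixed $m$ and arbitrary demands.

\appendix
\section{Heterogeneous Parallel Networks}
Let core $h$ have speed $s_h$, so that it needs time $x/s_h$ when its largest port load is $x$.

\begin{theorem}
Fix $m\ge2$ positive integer speeds with sum $s_{\mathrm{tot}}$ and maximum $s_{\max}$. Using only a fastest core gives ratio $s_{\mathrm{tot}}/s_{\max}$ for the coflow-level makespan. Every smaller constant ratio is $\mathcal{NP}$-hard.
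\end{theorem}
\begin{proof}
The total load of any port is at most $s_{\mathrm{tot}}T^*$, which gives the upper bound. For hardness, take the instances of Theorem~\ref{thm:hard}(a) for $s_{\mathrm{tot}}$ identical cores, so that $r/t\ge(1-o(1))s_{\mathrm{tot}}$. In the satisfiable case, core $h$ takes the coflows of $s_h$ identical cores and finishes by time $t$. In the other case, every assignment to $m\le s_{\mathrm{tot}}$ cores puts load $r$ on one port of one core. That core needs time at least $r/s_{\max}$.
\end{proof}

\end{document}
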